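# Posterior Approximation via Weakly Tempered Hamiltonian Flows in Generic Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A tempered Hamiltonian flow moves a reference density through a fixed potential while one scalar function of time damps or amplifies the momentum. These flows can fail to fit even a Gaussian augmented target, which has motivated richer momentum updates. We show that this failure is exceptional. Suppose that the potential is $C^4$, is dissipative, has a bounded Hessian, and meets an explicit open and dense condition at its critical points. It may have many wells. Allow tempering of either sign, bounded by an arbitrarily small constant, over an unrestricted time. Then, within the class of bounded densities with stretched-exponential tails, the flow approximates exactly the rescaled rearrangements of its reference. For targets satisfying a mild tail condition, it follows that the position marginal can be made arbitrarily accurate in KL divergence, and that the optimal evidence lower bound equals the optimum over all flows with constant Jacobian. The potential may come from a coreset. In logistic regression with $d$ parameters and a standard Gaussian prior, almost any $d+1$ points suffice. These are existence results, and give no bound on the duration of the flow.

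## 1 Introduction

Variational inference requires a family of distributions that is both tractable and flexible. Hamiltonian importance sampling [2] and the Hamiltonian variational auto-encoder [3] build a tractable family by simulating Hamiltonian dynamics and rescaling the momentum along the way. The resulting normalizing flow has an explicit Jacobian and needs no neural network. Its flexibility is less clear. The force field is fixed, and the tempering schedule applies the same scalar to every coordinate of every sample.

Chen, Xu and Campbell [1] made such flows cheaper by computing the force from a Bayesian coreset. They also argued that tempering is insufficient, by exhibiting a Gaussian problem in which no schedule closes the gap in the evidence lower bound (ELBO). This led them to add momentum *quasi-refreshments*, which shift and scale each coordinate separately. Their example has linear dynamics, however, and leaves open what tempering can do for any other potential. There are reasons for pessimism. No schedule can move a sample at rest at a mode, and none can act on one well without also acting on the others.

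This work answers the question for generic dissipative potentials with bounded Hessian, allowing tempering of both signs as in [1]. There are three main conclusions.

First, the constant Jacobian is the only obstruction. Within a broad class of light-tailed densities, the flow can approach every density that this obstruction permits (Theorem 3.2). This holds however small the bound on the tempering is, provided that the flow may run for long enough.

Second, the convergence is strong enough to control the variational objective. The position marginal can approach a light-tailed posterior in KL divergence, including a multimodal one. The best ELBO is as large as that of any constant-Jacobian flow (Theorem 3.3). In this setting, shift-and-scale quasi-refreshments cannot improve the limiting ELBO, although they may reach a good value much sooner.

Third, the Gaussian obstruction is unstable. We compute its exact value, correcting the bound in [1], and show that an arbitrarily small perturbation of the potential removes almost all of it (Proposition 4.1). All proofs are in the appendices.

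The closest earlier result is due to Kazandjian, Pozzoli and Sigalotti [7]. They show that Hamiltonian diffeomorphisms approximate all rearrangements of a density in $L^r$, and realize them in a mechanical system with $d+1$ unbounded controls that multiply specially chosen potentials. Here there is one bounded control and no added potential. We also control the tails, as the KL divergence requires. Universality theorems for other flows use learned coupling functions [8, 9], neural vector fields [10], or families of vector fields closed under affine changes [11]. None of these freedoms is available to a tempered flow.

## 2 Background

### 2.1 Bayesian coresets

Let $\pi(\theta)\propto\pi_0(\theta)\exp(\sum_{n=1}^N f_n(\theta))$ be a posterior density on $\mathbb R^d$. A Bayesian coreset [4] is a sparse vector of weights $w\ge0$, with surrogate density $\pi_w\propto\pi_0\exp(\sum_n w_nf_n)$. Existing theory asks when $\pi_w$ is close to $\pi$ [1, 5]. We instead distinguish the *target* $\pi$ from the *potential* $U$ that drives the flow. The choices $U=-\log\pi$ and $U=-\log\pi_w$ give the full-data and sparse flows. We assume no relation between $U$ and $\pi$.

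### 2.2 Tempered Hamiltonian dynamics

Write $z=(\theta,\rho)\in\mathbb R^{2d}$ and $H(z)=U(\theta)+|\rho|^2/2$. The tempered dynamics are

$$
\dot\theta=\rho,\qquad \dot\rho=-\nabla U(\theta)-\gamma(t)\rho. \tag{1}
$$

For $\eta>0$, let $\mathcal A_\eta$ be the set of time-$T$ maps of (1), over all $T\ge0$ and all piecewise continuous $\gamma:[0,T]\to[-\eta,\eta]$. This set is closed under composition. When $\nabla^2U$ is bounded, each $\Phi\in\mathcal A_\eta$ is globally Lipschitz, with constant Jacobian determinant

$$
J(\Phi)=\exp\Big(-d\int_0^T\gamma\Big).
$$

Given a reference density $q_0$, the variational approximation is the pushforward $\Phi_\#q_0$. Its ELBO gap is $\mathrm{KL}(\Phi_\#q_0\,\|\,\bar\pi)$, where $\bar\pi=\pi\otimes\mathcal N(0,I)$ is the augmented target. We write $q^\theta$ for the position marginal of $q$.

### 2.3 Flows with constant Jacobian

The decreasing rearrangement $f^*$ of an integrable $f\ge0$ is the nonincreasing function on $(0,\infty)$ whose superlevel sets have the same measure as those of $f$. We will use the standard inequality $\|f^*-h^*\|_1\le\|f-h\|_1$.

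If a diffeomorphism multiplies volume by a constant $J$, the pushforward of $q_0$ has rearrangement

$$
g_J(s)=J^{-1}q_0^*(s/J). \tag{2}
$$

Draxler et al. [6] used this constraint to bound the forward KL divergence of constant-Jacobian flows from below. The corresponding quantity for the ELBO is

$$
\Delta(q_0,\bar\pi)=\inf_{J>0}\int_0^\infty g_J\log\frac{g_J}{\bar\pi^*}.
$$

The constraint applies both to (1) and to the shift-and-scale flows of [1].

## 3 Weakly tempered flows

### 3.1 Generic potentials

We impose three conditions on the potential.

**(A1)** $U\in C^4(\mathbb R^d)$ has a bounded Hessian, and $\theta\cdot\nabla U(\theta)\ge m|\theta|^2-b$ for some $m,b>0$. Its critical points are nondegenerate.

There are then finitely many critical points. Let $x_1,\dots,x_k$ be the local minima.

**(A2)** The $kd$ eigenvalues of $\nabla^2U(x_1),\dots,\nabla^2U(x_k)$ are distinct.

**(A3)** At each $x_j$, the orthonormal eigenvectors $e_1,\dots,e_d$ of the Hessian can be numbered so that $\nabla^3U(x_j)[e_1,e_1,e_l]\ne0$ for $l=1,\dots,d$.

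Some condition of this kind is needed, since a quadratic potential gives only affine flows and a separable potential gives only product maps.

**Proposition 3.1.** *Suppose $U$ satisfies the first sentence of (A1). Then $U+V$ satisfies (A1)–(A3) for some $V\in C_c^\infty$ of arbitrarily small $C^4$ norm. Moreover, (A1)–(A3) persist under perturbations of sufficiently small $C^4$ norm.*

### 3.2 Reachable densities

Let $\mathcal P$ be the set of bounded probability densities $q$ on $\mathbb R^{2d}$ such that $\int_{|z|>r}q\le Ce^{-r^a}$ for some $a,C>0$ and all $r>0$. It contains every nondegenerate Gaussian and is preserved by $\mathcal A_\eta$.

**Theorem 3.2.** *Assume (A1)–(A3), and let $\eta>0$ and $q_0,\nu\in\mathcal P$. There exist $\Phi_n\in\mathcal A_\eta$ with $(\Phi_n)_\#q_0\to\nu$ in total variation if and only if $\nu^*=g_J$ for some $J>0$. In that case the flows can be chosen so that $J(\Phi_n)=J$ and the convergence also holds in every Wasserstein distance of finite order.*

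The reachable densities in $\mathcal P$ therefore depend on neither $U$ nor $\eta$. By contrast, when $\eta=0$ and $U=-\log\pi$, the ELBO cannot change at all.

### 3.3 Posterior approximation

**Theorem 3.3.** *Assume (A1)–(A3), and let $\eta>0$ and $q_0\in\mathcal P$. Let $\pi$ be a continuous density such that, for some $a,c,C>0$,*

$$
c|\theta|^a-C\le-\log\pi(\theta)\le C(1+|\theta|)^C. \tag{3}
$$

*Then*

$$
\inf_{\Phi\in\mathcal A_\eta}\mathrm{KL}\big((\Phi_\#q_0)^\theta\,\|\,\pi\big)=0,
\qquad
\inf_{\Phi\in\mathcal A_\eta}\mathrm{KL}(\Phi_\#q_0\,\|\,\bar\pi)=\Delta(q_0,\bar\pi).
$$

*No diffeomorphism with constant Jacobian has an ELBO gap below $\Delta(q_0,\bar\pi)$.*

Condition (3) holds automatically when $\pi\propto e^{-U}$. The two infima may require different schedules. Both theorems also hold for leapfrog flows, if the step size $\epsilon$ may be taken arbitrarily small and each step is followed by a momentum multiplier $\alpha_i$ with $|\log\alpha_i|\le\eta\epsilon$ (Appendix D).

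### 3.4 Construction

The basic schedule has three phases.

1. **Cool.** The damping $\gamma(t)=4/t$ compresses almost all of the mass into tiny neighbourhoods of the minima.
2. **Rearrange.** Near the minima, second-order Taylor expansions describe the flow accurately. The distinct frequencies let one schedule address each well separately, and the cubic terms supply a nonlinearity. Together they generate arbitrary compactly supported Hamiltonian maps at the small scale.
3. **Heat.** The time reversal of the first phase restores the original scale.

We use this schedule twice. The first pass, followed by a fixed transfer flow, sends the right portions of the density to each well. The second arranges them within the wells.

The main difficulty is the mass that has not cooled, which the later phases may send very far away. We show that the mass beyond rescaled radius $r$ is at most $Ce^{-r^a}$. We then implement the middle phase with an amplification of only $\exp((\log r)^C)$, so this mass contributes nothing to any moment in the limit.

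Several ingredients have precedents. The accessibility and recurrence arguments come from geometric control [12, 13]. Universality of Hénon maps and of rescaled dynamics near elliptic points appears in [14, 15], and generation by shears in [16]. Permuting small cubes follows [17, 7]. Vanishing damping is studied in [18, 19]. Producing many oscillations by repeated doubling is familiar from neural network theory [20].

## 4 Examples

### 4.1 Gaussian target

We return to the example of [1, Proposition 3.2].

**Proposition 4.1.** *Let $d=1$, $\eta>0$, $q_0=\mathcal N(\mu,1)\otimes\mathcal N(0,\beta^2)$ and $\pi\propto e^{-U}$.*

1. *If $U=\theta^2/(2\sigma^2)$, the smallest ELBO gap over $\mathcal A_\eta$ is $\frac12\log(1+\mu^2)$. Unbounded tempering gives the same value.*
2. *If $U=\theta^2/(2\sigma^2)+\varepsilon V$, where $V\in C_c^\infty$ has $V'(0)=0$ and $V'''(0)\ne0$, the infimum of the gap is $O(\varepsilon^2)$ as $\varepsilon\to0$ through nonzero values.*

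The first part confirms that a Gaussian gap remains whenever $\mu\ne0$. It also shows that the lower bound $\log((1+\mu^2)/(4\sigma))$ stated in [1] fails when $4\sigma<\sqrt{1+\mu^2}$. The proof there solves $\dot z=A(t)z$ by exponentiating $\int A$, although the matrices $A(t)$ need not commute.

### 4.2 Bayesian logistic regression

**Proposition 4.2.** *Fix $M\ge d+1$, weights $w_m>0$ and labels $y_m\in\{-1,1\}$. For Lebesgue-almost every choice of covariates $a_1,\dots,a_M\in\mathbb R^d$, conditions (A1)–(A3) hold for*

$$
U(\theta)=\tfrac12|\theta|^2+\sum_{m=1}^Mw_m\log(1+e^{-y_ma_m\cdot\theta}).
$$

The full-data posterior satisfies (3). Thus $d+1$ generic points, with any fixed positive weights, drive a flow whose position marginal approximates that posterior arbitrarily well in KL divergence. The remaining data enter only through the schedule.

## 5 Conclusion

For potentials satisfying (A1)–(A3), arbitrarily weak tempering reaches every density in $\mathcal P$ that a constant Jacobian allows. Three limitations remain. We give no bound on the duration of the schedule. We do not show that gradient-based training finds it. Finally, the construction heats as well as cools, so it does not cover the cooling-only schedules of [3]. The first limitation suggests a natural next question: how much time do quasi-refreshments save?

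## References

[1] N. Chen, Z. Xu, T. Campbell. Bayesian inference via sparse Hamiltonian flows. *NeurIPS*, 2022.

[2] R. Neal. Hamiltonian importance sampling. BIRS workshop talk, 2005.

[3] A. Caterini, A. Doucet, D. Sejdinovic. Hamiltonian variational auto-encoder. *NeurIPS*, 2018.

[4] J. Huggins, T. Campbell, T. Broderick. Coresets for scalable Bayesian logistic regression. *NeurIPS*, 2016.

[5] T. Campbell. General bounds on the quality of Bayesian coresets. *NeurIPS*, 2024.

[6] F. Draxler, S. Wahl, C. Schnörr, U. Köthe. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024.

[7] B. Kazandjian, E. Pozzoli, M. Sigalotti. Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations. arXiv:2509.24960.

[8] C.-W. Huang, L. Dinh, A. Courville. Augmented normalizing flows. arXiv:2002.07101.

[9] H. Lee, C. Pabbaraju, A. Sevekari, A. Risteski. Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951.

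[10] A. Álvarez-López, B. Geshkovski, D. Ruiz-Balet. Constructive approximate transport maps with normalizing flows. arXiv:2412.19366.

[11] A. Álvarez-López, J. Cheng, L. Zhang, Q. Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.

[12] V. Jurdjevic, H. Sussmann. Control systems on Lie groups. *J. Differential Equations* 12, 1972.

[13] B. Bonnard. Contrôlabilité des systèmes non linéaires. *C. R. Acad. Sci. Paris* 292, 1981.

[14] D. Turaev. Polynomial approximations of symplectic dynamics and richness of chaos in non-hyperbolic area-preserving maps. *Nonlinearity* 16, 2003.

[15] V. Gelfreich, D. Turaev. Universal dynamics in a neighborhood of a generic elliptic periodic point. *Regul. Chaotic Dyn.* 15, 2010.

[16] P. Berger, D. Turaev. Generators of groups of Hamiltonian maps. arXiv:2210.14710.

[17] A. Katok. Ergodic perturbations of degenerate integrable Hamiltonian systems. *Math. USSR Izv.* 7, 1973.

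[18] A. Cabot, H. Engler, S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Trans. AMS* 361, 2009.

[19] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR* 17, 2016.

[20] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## Appendix A. Local control proof

Fix $\eta>0$, and call the elements of $\mathcal A=\mathcal A_\eta$ *admissible*. Conditions (A1)–(A3) are in force in Appendices A–D unless stated otherwise. The positive constants $a,c,C$ in estimates may change from line to line. They may depend on $U$, $\eta$ and any fixed map or density, but not on parameters tending to a limit.

At $x_j$, let $(u,v)$ be the coordinates of $(\theta-x_j,\rho)$ in the eigenbasis of (A3), and let $\Lambda$ be the diagonal Hessian. Let $\mathbb X$ be the disjoint union of these $k$ copies of $\mathbb R^{2d}$. All self-maps of $\mathbb X$ below preserve each copy. We use the following maps.

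* $S_\alpha(u,v)=(u,\alpha v)$, on every copy.
* $\mathcal L=\mathbb R_{>0}\cdot\mathrm{SL}_2(\mathbb R)^{kd}$, which acts by a common dilation and a separate unimodular matrix in each plane $(u_i,v_i)$ of each copy. It contains every $S_\alpha$.
* The *kick* $K_\varphi(u,v)=(u,v+\nabla\varphi(u))$ on one chosen copy, extended by the identity on the others.

A *gate* is an element of $\mathcal L$ or a kick with $\varphi=s\,u_1^2u_l$, where $s\in\mathbb R$ and $1\le l\le d$.

Admissible maps are $C^3$ and fix each $(x_j,0)$. The *2-jet* of such a map is the tuple of its second-order Taylor polynomials at these points.

**Lemma A.1.** *Every gate is the 2-jet of an admissible map. For gates in $\mathcal L$, condition (A3) is not needed.*

*Proof.* **The Lie algebra.** Let $U_3$ be the tuple of cubic Taylor terms of $U$. Consider the 2-jets of vector fields

$$
E=(v,0),\qquad F=(0,-\Lambda u-\nabla U_3(u)),\qquad G=(0,v),\qquad Z=(u,v),
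$$

with bracket $[A,B]=(DB)A-(DA)B$. Equation (1) has generator $E+F-\gamma G$. Let $\mathfrak j$ be the Lie algebra generated by $E+F$ and $G$. Since $[G,E]=E$ and $[G,F]=-F$, it contains $E$ and $F$.

Let $F_0$ be the linear part of $F$. Bracketing with $[E,F_0]$ multiplies the component of $E$ or $F_0$ in a plane by $\pm2\lambda$, where $\lambda$ is the corresponding Hessian eigenvalue. By (A2) and the Vandermonde determinant, repeated brackets separate the planes. The linear parts of $\mathfrak j$ therefore form $\mathfrak l=\mathbb RZ\oplus\mathfrak{sl}_2^{kd}$, the Lie algebra of $\mathcal L$.

The quadratic parts lie in the space $\mathcal Q$ of tuples of Hamiltonian fields of cubic forms. The subspace $\mathcal V=\mathfrak j\cap\mathcal Q$ is invariant under $\mathfrak l$. Choose $Q_0\in\mathcal Q$ with $Z+Q_0\in\mathfrak j$. Since $Z$ commutes with linear fields, $[G,Q_0]$ and $[E,Q_0]$ lie in $\mathcal V$. Also $[Z,Q]=Q$ for every $Q\in\mathcal Q$.

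Put $h=Z-2G$. The fields $E$, $h$ and $(0,u)$ span a copy of $\mathfrak{sl}_2$ in $\mathfrak l$, with $[h,E]=-2E$. In $\mathcal Q/\mathcal V$, the class of $Q_0$ has $h$-weight $1$ and is killed by the lowering operator $E$. Lowest weights of finite-dimensional $\mathfrak{sl}_2$-modules are nonpositive, so $Q_0\in\mathcal V$.

It follows that $Z\in\mathfrak j$. Bracketing with $Z$ extracts quadratic parts, so $\mathfrak j=\mathfrak l\oplus\mathcal V$ and $(0,\nabla U_3)\in\mathcal V$. The diagonal matrices in $\mathrm{SL}_2^{kd}$ act on distinct monomials in $u$ by distinct characters. Hence $\mathcal V$ contains the field of each monomial occurring in $U_3$. By (A3), these include $u_1^2u_l$ in each copy.

**Attainability.** Let $\mathcal J=\{A\circ(\mathrm{id}+Q):A\in\mathcal L,\ Q\in\mathcal V\}$ be the corresponding connected group of jets. Let $\mathcal S\subset\mathcal J$ be the semigroup of jets obtained with piecewise constant $|\gamma|\le\eta$. We use the accessibility theorem [12]: if a family generates the Lie algebra of a connected Lie group, then the products of its forward exponentials have nonempty interior. Thus $\mathcal S$ has nonempty interior in $\mathcal J$.

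Let $\mathcal S_0\subset\mathcal L$ be the set of linear parts of $\mathcal S$. The one-parameter group generated by $E+F_0$ is relatively compact, so $\overline{\mathcal S_0}$ contains its negative times as well. The product formula then gives $\exp(tG)\in\overline{\mathcal S_0}$ for all real $t$. Hence $\mathcal S_0$ is dense. For each $A\in\mathcal L$, the nonempty open set $A(\operatorname{int}\mathcal S_0)^{-1}$ meets $\mathcal S_0$, and therefore $\mathcal S_0=\mathcal L$.

The set $\{Q:\mathrm{id}+Q\in\mathcal S\}$ is closed under addition. It has interior in $\mathcal V$, as we see by composing an interior point of $\mathcal S$ with a jet having the inverse linear part. If $N\in\mathcal S$ has linear part $-I$, then

$$
N\circ(\mathrm{id}+Q)\circ N=\mathrm{id}-Q
$$

as 2-jets. The set is therefore a subgroup with interior, so it equals $\mathcal V$. Thus $\mathcal S=\mathcal J$. ∎

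Let $\chi_\delta:\mathbb X\to\mathbb R^{2d}$ send $z$ in copy $j$ to the point with local coordinates $\delta z$ at $x_j$. For admissible $\Phi$, define its magnification $\Phi^\delta:\mathbb X\to\mathbb X$ by $\chi_\delta\Phi^\delta=\Phi\chi_\delta$.

Let $P$ be a diffeomorphism of $\mathbb X$ with constant Jacobian, such that $P$ and $DP$ have polynomial growth. Call $P$ *realizable* if there is a $C$ with the following property. For every $r\ge C$ and every $\delta\in\{2^{-n}:n\in\mathbb N\}$ with $\delta\le\exp(-(\log r)^C)$, some admissible $\Phi$ satisfies

$$
J(\Phi)=J(P),\qquad \operatorname{Lip}\Phi\le\delta^{-(\log r)^C},\qquad \sup_{|z|\le r}|\Phi^\delta(z)-P(z)|\le1/r. \tag{4}
$$

Realizable maps are closed under composition: apply (4) to each factor with a sufficiently large power of $r$ in place of $r$.

**Lemma A.2.** *Gates are realizable. So is $K_{s\varphi_\zeta}$ for every $s\in\mathbb R$, where*

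$$
\varphi_\zeta=\tfrac12(2-2\cos\zeta(u_1))^2,\qquad \zeta(u)=b_1u+b_2u^2,\qquad b_1,b_2\in\mathbb R.
$$

*Proof.* **Gates.** We claim that for each gate $P$ and all small $\delta=2^{-n}$, some admissible $\Phi$ satisfies

$$
J(\Phi)=J(P),\qquad \operatorname{Lip}\Phi\le\delta^{-C},\qquad \sup_{|z|\le\delta^{-1/20}}|\Phi^\delta-P|\le\delta^{1/2}. \tag{5}
$$

For a linear gate, the map from Lemma A.1 has magnified error $O(\delta^2|z|^3)$, which suffices.

For a cubic kick, use the identity $S_2^nPS_{1/2}^n(\delta z)=\delta P(z)$, and replace each factor by a fixed admissible map with that 2-jet. Put $R=\delta^{-1/20}$. For $|z|\le R$, the exact intermediate states have norm $O(\delta R^2)$. As long as the accumulated error is at most $\delta$, each replacement adds $O(\delta^3R^6)$. The remaining exact factors amplify this by at most $C2^n$. The total error is therefore $O(n\delta^2R^6)=o(\delta^{3/2})$, which closes the induction. The Lipschitz constant is at most $C^{2n+1}$. This proves (5), and hence (4).

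**The cosine kick.** Work in the plane $(u,v)=(u_1,v_1)$ of the chosen copy. For large $r$, set

$$
n=\lceil20\log_2r\rceil,\qquad m=2n+2,\qquad \beta=2^{-n^3}.
$$

For a polynomial $f$ of degree at most two with $f(0)=0$, compose $S_\beta$, a kick and a quarter turn to obtain

$$
M_f(u,v)=(f(u)+\beta v,-u).
$$

On the other planes this acts as $S_\beta$. Let $\Psi$ apply $m$ such maps, using in order $f=\zeta$ once, $f(u)=u/2$ a total of $n$ times, $f(u)=u^2$ once, and $f(u)=4u-u^2$ a total of $n$ times. Let $h(u,v)$ be the first coordinate of $\Psi$.

The map $u\mapsto4u-u^2$ sends $2-2\cos x$ to $2-2\cos2x$. On the square $D=[-r^2,r^2]^2$, replacing $\beta$ by zero would therefore give

$$
h_0=2-2\cos\big(2^{n+1}\arcsin(2^{-n-1}\zeta(u))\big),
$$

with all intermediate states $O(r^4)$. Taylor expansion gives $\|h_0-(2-2\cos\zeta)\|_{C^1(D)}=O(r^{14}4^{-n})$. Induction over the $m$ factors shows that restoring $\beta$ changes the intermediate states and their first derivatives by at most $\beta r^{Cm}$. Consequently,

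$$
\|h-(2-2\cos\zeta)\|_{C^1(D)}=O(r^{-26}). \tag{6}
$$

Now consider

$$
\Omega=\Psi^{-1}S_\beta^mK_{su^2/2}S_\beta^{-m}\Psi.
$$

It is the identity on all other planes. In the chosen plane, $\Psi$ multiplies area by $\beta^m$, so $\Omega$ is the time-one map of the Hamiltonian $-sh^2/2$. By (6), its field differs from $(0,s\varphi_\zeta'(u))$ by $O(r^{-20})$ on $D$. For $|u|\le r+1$ we have $\varphi_\zeta'=O(r)$ and $\varphi_\zeta''=O(r^2)$. Trajectories starting in $|z|\le r$ therefore stay in $D$, and $|\Omega-K_{s\varphi_\zeta}|=O(r^{-18})$ there.

Writing $S_\beta=S_{1/2}^{n^3}$ expresses $\Omega$ as a product of $O(n^4)$ gates from a fixed finite set. For $|z|\le r$, all intermediate states have norm at most $e^{Cn^4}$. For the factor $\Psi^{-1}$, this holds because it retraces the computation of $\Psi$ at $\Omega z$, whose component in the chosen plane lies in $D$.

Each gate is $e^{Cn^4}$-Lipschitz on the relevant ball. Replacing the gates using (5) thus causes an error of at most $\delta^{1/2}e^{Cn^8}$ whenever $\delta\le\exp(-(\log r)^9)$. The resulting admissible map has Jacobian one and Lipschitz constant at most $\delta^{-Cn^4}$. This proves (4). ∎

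Let $\mathcal M$ be the set of finite absolutely continuous measures on $\mathbb X$ with all moments finite. Let $\mathcal G$ consist of the diffeomorphisms of polynomial growth and constant Jacobian that, for every $\mu\in\mathcal M$ and $p<\infty$, are $L^p(\mu)$-limits of realizable maps with the same Jacobian. Let $\mathcal H$ be the group generated by the time-one maps of Hamiltonians in $C_c^\infty(\mathbb X)$.

**Lemma A.3.** *The class $\mathcal G$ is closed under composition and contains $\mathcal L$ and $\mathcal H$.*

*Proof.* To approximate $P'P$, first choose a realizable $R'$ close to $P'$ in $L^p(P_\#\mu)$. It satisfies

$$
|R'(x)-R'(y)|\le C(1+|x|+|y|)^C|x-y|.
$$

By Hölder's inequality, it then suffices to approximate $P$ in $L^{p'}(\mu)$ for a large enough $p'$. This proves closure under composition. By dominated convergence, $\mathcal G$ also contains any diffeomorphism that is an almost everywhere limit of members with the same Jacobian and a common polynomial bound. We now work in one copy.

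*Kicks in $u_1$.* Since $\varphi_\zeta=3-4\cos\zeta+\cos2\zeta$,

$$
\sum_{i=0}^{n-1}4^{-i-1}(\varphi_{2^i\zeta}-3)=-\cos\zeta+4^{-n}\cos(2^n\zeta).
$$

The last term has derivative at most $2^{-n}|\zeta'|$ in absolute value. Thus $K_{s\cos\zeta}\in\mathcal G$.

Let $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$. Choose $\omega\in C_c^\infty((0,\infty))$ equal to one on $\{u^2:u\in\operatorname{supp}\varphi\}$. The even function $\varphi(x)\omega(y)+\varphi(-x)\omega(-y)$ equals $\varphi(u)$ at $(u,u^2)$. Fourier inversion therefore expresses $\varphi$ as an integral of the functions $\cos(b_1u+b_2u^2)$ against a Schwartz function. Truncated Riemann sums have derivatives that converge pointwise and are bounded by $C(1+|u|)$. Hence $K_\varphi\in\mathcal G$.

Next let $\varphi$ be smooth with bounded derivative, normalized by $\varphi(0)=0$. For a cutoff $\omega\in C_c^\infty(\mathbb R)$ equal to one near zero, the functions $\varphi(u)\omega(u/n)(1-\omega(nu))$ have uniformly bounded derivatives, which converge to $\varphi'$ away from zero. Again $K_\varphi\in\mathcal G$. In particular, $\mathcal G$ contains translations of $v_1$ and, by a quarter turn, translations of $u_1$.

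*Linear symplectic maps.* Conjugating cubic kicks by these translations gives the kicks with potential

$$
s(u_1+1)^2u_l-s(u_1-1)^2u_l=4su_1u_l,\qquad l\ne1.
$$

These Hamiltonians and the quadratic forms in the individual planes generate all quadratic forms under Poisson brackets. Their one-parameter groups therefore generate $\mathrm{Sp}(2d,\mathbb R)$, which is thus contained in $\mathcal G$.

*General Hamiltonians.* The symplectic group is transitive on nonzero covectors, so $\mathcal G$ contains the time-one map of every $s\cos(\xi\cdot z+b)$. The product formula extends this to finite sums, with uniformly bounded displacements. Finally, a Hamiltonian in $C_c^\infty$ is a limit of such sums whose gradients are uniformly bounded and converge locally uniformly. Gronwall's inequality gives pointwise convergence of the time-one maps. Hence $\mathcal H\subset\mathcal G$. ∎

## Appendix B. Cooling proof

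**Lemma B.1.** *There are disjoint open sets $B_j\ni(x_j,0)$ whose union has full measure, a volume-preserving homeomorphism $W:\bigcup_jB_j\to\mathbb X$ taking $B_j$ onto copy $j$, powers of two $\delta_n\to0$, and admissible maps $\Gamma_n$ with the following properties.*

1. *For $z\in B_j$, define $W_n(z)$ in copy $j$ by $\chi_{\delta_n}W_n(z)=\Gamma_n(z)$. Then $W_n\to W$ pointwise. For every $\mu\in\mathcal P$, there are $a,C>0$ such that $\mu(\sup_n|W_n|>r)\le Ce^{-r^a}$.*
2. *The maps $V_n=\Gamma_n^{-1}\chi_{\delta_n}$ converge locally uniformly to $W^{-1}$, and $|V_n(w)|\le C(1+|w|)^5$.*

*Proof.* Use $\gamma(t)=4/t$ for $t\ge t_0$, where $t_0\ge\max(1,4/\eta)$ is a large constant. The energy is nonincreasing, and by (A1), $1+H-\min U$ is comparable to $1+|z|^2$.

**Step 1: the limiting coordinates.** At $x_j$, put

$$
\delta(t)=(t_0/t)^2,\qquad Y=(y,\dot y)=\delta(t)^{-1}(u,v+2u/t).
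$$

In local coordinates, $\ddot y=-\delta^{-1}\nabla U(\delta y)+2y/t^2$. Thus $\dot Y=A_jY+e(t,Y)$, where $A_j(y,\dot y)=(\dot y,-\Lambda y)$. The field $e$ is divergence-free, and

$$
|e|\le C(t^{-2}+|u|)|Y|,\qquad \|D_Ye\|\le C(t^{-2}+|u|),\qquad |u|\le Ct^{-2}|Y|. \tag{7}
$$

The matrices $e^{tA_j}$ are bounded. Set $\widetilde Y=e^{-tA_j}Y$ and change time to $s=1/t$. By (7), the field governing $\widetilde Y$ is bounded and Lipschitz on bounded sets, uniformly for $0<s\le1/t_0$. It is also $C^1$ in space and divergence-free.

There is therefore a unique local solution from any initial value at $s=0$. It extends to $s=1/t_0$ because (1) is complete. The map from this initial value to the state at time $t_0$ is a volume-preserving homeomorphism onto an open set $B_j$. This set consists exactly of the states whose $Y$ stays bounded. Their trajectories converge to $(x_j,0)$, so the $B_j$ are disjoint.

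Choose $t_n\to\infty$ such that $\delta_n=\delta(t_n)$ is a power of two and $e^{t_nA_j}$ converges to a matrix $R_j$ for each $j$. Let $\Gamma_n$ be the flow from $t_0$ to $t_n$, and set $W=R_j\lim_{t\to\infty}\widetilde Y(t)$ on $B_j$. Then $W_n\to W$. Continuous dependence on the initial value and time gives $V_n\to W^{-1}$ locally uniformly.

To bound $V_n(w)$, put $R=1+|w|$ and solve backwards from $t_n$. By (7), $|Y|\le CR$ down to time $\min(t_n,C_1R)$, if $C_1\ge t_0$ is large enough. The state at that time has norm $O(R)$. Since

$$
\frac{d}{dt}(H-\min U)\ge-\frac8t(H-\min U),
$$

continuing back to $t_0$ multiplies $H-\min U$ by at most $CR^8$. Thus $|V_n(w)|\le CR^5$.

**Step 2: near a minimum.** Fix small disjoint balls of radius $\kappa$ around all equilibria $(x,0)$. Suppose the trajectory from $z$ is in the ball around $(x_j,0)$ at time $\tau$. If $\kappa$ is small, monotonicity of the energy keeps it in a neighbourhood where $h=H-U(x_j)$ is comparable to $|u|^2+|v|^2$ and $|v|^2+u\cdot\nabla U\ge\frac74h$. For large $t_0$, the function $L=h+2u\cdot v/t$ is comparable to $h$ and satisfies

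$$
\dot L=-\frac2t(|v|^2+u\cdot\nabla U)-\frac{10}{t^2}u\cdot v\le-\frac3tL.
$$

Hence $|u(t)|\le C(\tau/t)^{3/2}$, and $\int_{\tau^3}^\infty|u|\le C$. Using (7) and Gronwall's inequality after time $\tau^3$, and the energy bound before it, gives

$$
\sup_t|Y(t)|\le C\tau^6(1+|z|). \tag{8}
$$

**Step 3: near the other equilibria.** At any other equilibrium, the undamped linearization has a nonzero unstable subspace and a complementary centre-stable subspace. Choose an inner product that makes them orthogonal, with expansion rate at least $\lambda>0$ on the first and at most zero on the second.

Let $\xi=\xi_u+\xi_{cs}$ be the difference of two trajectories in the ball. For small $\kappa$ and large $t_0$, it solves the linearized equation with a matrix perturbation of norm at most $\lambda/4$. The quantity $b=|\xi_u|^2-|\xi_{cs}|^2$ then satisfies $\dot b\ge\lambda b$ while it is positive.

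Two states that differ by an unstable vector and both remain in the ball for time $\ell$ are therefore within $Ce^{-\lambda\ell/2}$ of each other. By Fubini's theorem, the states at any given time that remain in the ball for a further time $\ell$ have volume at most $Ce^{-c\ell}$.

**Step 4: descent of the energy.** Let $\mathcal E$ be the set of equilibria and $\Sigma=H(\mathcal E)$. Put $I^2=\int_t^{t+1}|\rho|^2$. Equation (1) gives

$$
\rho(t+s)=\rho(t)-s\nabla U(\theta(t))+O(I),\qquad 0\le s\le1.
$$

Taking $L^2$ norms in $s$ and using (A1), we obtain

$$
I^2\ge c\big(|\rho(t)|^2+|\nabla U(\theta(t))|^2\big)\ge c\operatorname{dist}(z(t),\mathcal E)^2\ge c\operatorname{dist}(H(t),\Sigma). \tag{9}
$$

Let $\ell$ be a large integer and $|z|\le\ell$. A *long stay* is an interval $[s,s+\ell]$, with $s$ an integer, spent in one of the balls of Step 3. Consider a window $[t,2t]$, with $t=2^i\ell$ and $i\ge1$, containing no long stay and no visit to the ball of a minimum.

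Divide the window into blocks of length $2\ell$. The first half of each block contains a time at which $\operatorname{dist}(z,\mathcal E)\ge\kappa$. Let $b$ be the minimum of $\operatorname{dist}(H,\Sigma)$ over the window. Since $\dot H=-4|\rho|^2/t$, (9) shows that the energy lost in the window satisfies $D\ge c(b+1/\ell)$. Define

$$
\Xi(h)=\int_{\min U}^h\frac{dx}{\operatorname{dist}(x,\Sigma)+1/\ell}.
$$

Over the window, $\Xi(H)$ falls by at least $D/(b+D+1/\ell)\ge c$. Its initial value is at most $C\log\ell$, so there are at most $C\log\ell$ such windows. By time $\ell'=\ell^{C_2}$, for a suitable constant $C_2$, the trajectory has either entered the ball of a minimum or made a long stay.

Under $\mu\in\mathcal P$, the density at time $t$ is at most $Ct^{4d}$. By Step 3, the probability of not having entered the ball of a minimum by time $\ell'$ is at most

$$
Ce^{-\ell^a}+C(\ell')^{4d+1}e^{-c\ell}.
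$$

Together with (8), this proves the tail bound, with a smaller exponent $a$. Taking $\mu$ Gaussian shows that $\bigcup_jB_j$ has full measure. ∎

## Appendix C. Reachability proof

Let $\iota$ reverse the momentum, on $\mathbb R^{2d}$ or on $\mathbb X$. If $\Phi$ is admissible, then so is $\iota\Phi^{-1}\iota$, with schedule $-\gamma(T-t)$. Put $W^+=\iota W\iota$, which maps $\iota B_j$ onto copy $j$. For $P\in\mathcal G$, define

$$
\widehat P=(W^+)^{-1}PW.
$$

**Lemma C.1.** *For $P\in\mathcal G$, $\mu\in\mathcal P$ and $p<\infty$, the map $\widehat P$ is an $L^p(\mu)$-limit of admissible maps with Jacobian $J(P)$.*

*Proof.* Suppose first that $P$ is realizable, with constant $C_0$ in (4). Define $r_n$ by $\delta_n=\exp(-(\log r_n)^{C_0})$, and let $\Phi_n$ be given by (4). The admissible maps

$$
F_n=(\iota\Gamma_n^{-1}\iota)\Phi_n\Gamma_n=\iota V_n\iota\,\Phi_n^{\delta_n}W_n
$$

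have Jacobian $J(P)$ and converge almost everywhere to $\widehat P$ by Lemma B.1.

Let $Z=\sup_n|W_n|$. On $\{Z\le r_n\}$ we have $|F_n|\le C(1+Z)^C$. The complement has probability at most $Ce^{-r_n^a}$, and on it

$$
|F_n|\le C\exp\big(5(\log r_n)^{2C_0}\big)(1+Z)^5.
$$

By Cauchy–Schwarz, every moment of $F_n$ is bounded uniformly in $n$. This proves convergence in $L^p(\mu)$.

For general $P$, note that $W_\#\mu\in\mathcal M$ and that $(W^+)^{-1}$ is continuous with growth of degree at most five. It suffices to approximate $P$ by realizable maps in $L^{5p+5}(W_\#\mu)$. ∎

The first part of the next lemma is classical [17, 7]. We include a proof for completeness. Write $\|f\|_{(p)}=\int|f|(1+|z|)^p$.

**Lemma C.2.**

1. *Let $(A_i)$ and $(A_i')$ be finite families of disjoint measurable subsets of a cube, with $|A_i|=|A_i'|$. There are $\psi\in\mathcal H$ supported in the cube for which $\sum_i|\psi(A_i)\triangle A_i'|$ is arbitrarily small.*
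2. *Let $f,f'\in\mathcal M$ be bounded densities with the same rearrangement on each copy. Then $\inf_{\psi\in\mathcal H}\|\psi_\#f-f'\|_{(p)}=0$ for every $p$.*

*Proof.* For the first part, approximate $A_i$ and $A_i'$ by unions of equally many small grid cubes. Permutations are generated by exchanges of adjacent cubes, and volume errors add under composition. It is therefore enough to approximate one exchange.

The union of two adjacent cubes is the product of a rectangle in one plane $(u_i,v_i)$ and a cube in the remaining variables. Centre the rectangle as $\{|u|<b_1,|v|<b_2\}$, and let

$$
h=\big((u/b_1)^{2n}+(v/b_2)^{2n}\big)^{1/n}.
$$

This Hamiltonian is even and homogeneous of degree two. Its nonzero orbits share one period, and its half-period map is $-I$. Choose a smooth function $\omega$ that is constant near zero, vanishes near $[1,\infty)$, and has derivative equal to the half-period on most of $[0,1]$. Multiply $\omega(h)$ by a cutoff equal to one on most of the remaining cube. For large $n$, the time-one map exchanges the two cubes except on an arbitrarily small volume.

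For the second part, take a centred cube $Q$ of side $R$ in each copy. Partition it into many sets of equal volume in decreasing order of $f$, and do the same for $f'$. By the first part, $\|\psi_\#f-f'\|_{L^1(Q)}$ can be made at most

$$
\|(f1_Q)^*-(f'1_Q)^*\|_1+\varepsilon\le\int_{Q^c}(f+f')+\varepsilon
$$

for any $\varepsilon>0$. Outside $Q$, the map is the identity. The weight on $Q$ is $O(R^p)$, and the tails decay faster than every power of $R$. Let $\varepsilon\to0$ and then $R\to\infty$. ∎

**Lemma C.3.** *For every measurable partition $E_1,\dots,E_k$ of $\mathbb R^{2d}$ and every $\varepsilon>0$, some admissible $\Theta$ satisfies $\sum_jq_0(E_j\triangle\Theta^{-1}B_j)<\varepsilon$.*

*Proof.* We first find one admissible $\Theta_0$ with $\Theta_0(\iota B_i)\cap B_j\ne\emptyset$ for all $i,j$. Let admissible maps act diagonally on $(\mathbb R^{2d})^{k^2}$. Let $\mathcal O$ be the union of all their images of $\prod_{i,j}\iota B_i$. This set is open, and its closure is invariant under $\mathcal A$.

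The untempered flow $H_t$ preserves volume and the bounded sublevel sets of the total energy. By Poincaré recurrence, almost every $x\in\mathcal O$ satisfies $H_{s_n}x\to x$ for some $s_n\to\infty$. Hence $H_{-t}x=\lim_nH_{s_n-t}x\in\overline{\mathcal O}$. By continuity, $\overline{\mathcal O}$ is invariant under $H_{-t}$. The product formula now makes it invariant under every momentum scaling $S_\alpha$, and hence under

$$
\lim_{\tau\to0}S_{\tau/t}H_\tau S_{t/\tau}:(\theta,\rho)\mapsto(\theta+t\rho,\rho).
$$

For large $t$, this last map sends $(x_i,(x_j-x_i)/t)\in\iota B_i$ into $B_j$, simultaneously for all $i,j$. Thus $\overline{\mathcal O}$, and therefore $\mathcal O$, meets the open set $\prod_{i,j}B_j$. This gives $\Theta_0$.

The sets $O_{ij}=W^+(\iota B_i\cap\Theta_0^{-1}B_j)$ are disjoint, nonempty and open in copy $i$. Truncate the sets $W(B_i\cap E_j)$ to bounded sets $A_{ij}$, losing arbitrarily little mass. For small $\lambda>0$, each $\lambda A_{ij}$ has less volume than a ball contained in $O_{ij}$. Lemma C.2 gives $\psi\in\mathcal H$ that moves all but an arbitrarily small volume of $\lambda A_{ij}$ into $O_{ij}$.

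For $P=\psi\circ(\lambda\,\mathrm{id})$, the map $\Theta_0\widehat P$ thus sends all but an arbitrarily small mass of $E_j$ into $B_j$. The sets $B_j$ are open, so the same holds after replacing $\widehat P$ by a close admissible approximation from Lemma C.1. Since the $E_j$ form a partition and the $B_j$ are disjoint, the symmetric differences are also small. ∎

*Proof of Theorem 3.2.* **Necessity.** Total variation convergence implies $g_{J(\Phi_n)}\to\nu^*$ in $L^1$. If a subsequence of the Jacobians tended to zero or infinity, these functions would lose their mass on every compact subinterval of $(0,\infty)$. A subsequence therefore converges to some $J\in(0,\infty)$, and $\nu^*=g_J$.

**Sufficiency.** Suppose $\nu^*=g_J$. By Lemma B.1, $f'=W^+_\#\nu$ is a bounded density in $\mathcal M$.

The functions $q_0$ and $\widetilde\nu(z)=J\nu(J^{1/(2d)}z)$ have the same rearrangement. Round both down to a common finite set of values, with small $L^1$ error. Corresponding positive level sets have equal volumes. Split each such level set of $q_0$ in the proportions in which the sets $J^{-1/(2d)}\iota B_j$ split that of $\widetilde\nu$, and assign the zero level arbitrarily. This gives a partition $(E_j)$ for which $J^{-1}(q_01_{E_j})^*(\cdot/J)$ is arbitrarily close in $L^1$ to $(\nu1_{\iota B_j})^*$.

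Apply Lemma C.3 to increasingly accurate partitions, obtaining admissible maps $\Theta_n$. Set

$$
\mu_n=(\Theta_n)_\#q_0\in\mathcal P,\qquad \lambda_n^{2d}=J/J(\Theta_n),\qquad f_n=(\lambda_nW)_\#\mu_n.
$$

On each copy, the rearrangement of $f_n$ converges in $L^1$ to that of $f'$ and is bounded by $g_J$. Let $\sharp$ denote radially decreasing rearrangement within each copy, and let $\omega_{2d}$ be the volume of the unit ball. All $f_n^\sharp$ are dominated by $g_J(\omega_{2d}|z|^{2d})$, which has all moments finite. Thus $\|f_n^\sharp-f'^\sharp\|_{(p)}\to0$ for every $p$.

Fix $p$. By Lemma C.2, choose $\psi'\in\mathcal H$ taking $f'^\sharp$ close to $f'$ in $\|\cdot\|_{(5p)}$. Pushforward by this fixed, compactly supported map is continuous in that norm. Next choose $n$ large, and $\psi\in\mathcal H$ taking $f_n$ close to $f_n^\sharp$.

For $P=\psi'\psi\circ(\lambda_n\mathrm{id})\in\mathcal G$, the density $(PW)_\#\mu_n$ is then arbitrarily close to $f'$ in $\|\cdot\|_{(5p)}$. By the growth bound on $W^{-1}$, the density $\widehat P_\#\mu_n$ is arbitrarily close to $\nu$ in $\|\cdot\|_{(p)}$, and hence in Wasserstein distance of order $p$. Lemma C.1 replaces $\widehat P$ by an admissible map. Its composition with $\Theta_n$ has Jacobian exactly $J$.

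A diagonal choice gives pushforwards $q_n\to\nu$ in all Wasserstein distances of finite order. Since $q_n^*=\nu^*$, their $L^2$ norms equal that of $\nu$. Weak convergence then implies strong $L^2$ convergence, and Scheffé's lemma gives total variation convergence. ∎

## Appendix D. KL approximation proof

*Proof of Theorem 3.3.* Suppose $\nu\in\mathcal P$ and $\nu^*=g_J$, and take the pushforwards $q_n$ from Theorem 3.2. They have the same finite entropy as $\nu$. The function $\log\bar\pi$ is continuous with polynomial growth, so

$$
\mathrm{KL}(q_n\,\|\,\bar\pi)\to\mathrm{KL}(\nu\,\|\,\bar\pi)<\infty. \tag{10}
$$

We also have $g_J(s)\le Ce^{-s^a}$ for some $a,C>0$. Indeed, $g_1$ is bounded and nonincreasing, and $\int_s^\infty g_1$ is at most the mass of $q_0$ outside a centred ball of volume $s$.

**Joint divergence.** Let $\sigma(z)=|\{\bar\pi>\bar\pi(z)\}|$. The Gaussian momentum factor makes every level set of $\bar\pi$ null, so $\sigma$ pushes Lebesgue measure to Lebesgue measure on $(0,\infty)$. Put $\nu_J=g_J\circ\sigma$. By (3), $\sigma(z)\ge c|z|^c$ for large $|z|$, so $\nu_J\in\mathcal P$. Moreover,

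$$
\mathrm{KL}(\nu_J\,\|\,\bar\pi)=\int_0^\infty g_J\log(g_J/\bar\pi^*).
$$

By (10), the infimum over admissible maps is at most $\Delta(q_0,\bar\pi)$.

Conversely, a density $q$ with $q^*=g_J$ gives a set of volume $s$ mass at most $\int_0^sg_J$. For $\nu_J$, equality holds on every sublevel set of $-\log\bar\pi$. Thus $\int q(-\log\bar\pi)\ge\int\nu_J(-\log\bar\pi)$. The entropies agree, which proves the lower bound for all constant-Jacobian maps.

**Marginal divergence.** Define

$$
\nu(\theta,\rho)=g_1\big(\omega_d|\rho|^d/\pi(\theta)\big).
$$

Integrating over $\rho$ gives $\nu^\theta=\pi$. For every $t>0$,

$$
|\{\nu>t\}|=\int\pi(\theta)\,|\{g_1>t\}|\,d\theta=|\{g_1>t\}|,
$$

so $\nu^*=g_1$. Under $\nu$, the variable $\omega_d|\rho|^d/\pi(\theta)$ has density $g_1$. Since $\pi$ is bounded and satisfies (3), it follows that $\nu\in\mathcal P$.

For the corresponding sequence $q_n$, the chain rule gives

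$$
\mathrm{KL}(q_n^\theta\,\|\,\pi)=\mathrm{KL}(q_n\,\|\,\bar\pi)-\mathrm{KL}\big(q_n\,\|\,q_n^\theta\otimes\mathcal N(0,I)\big).
$$

The first term tends to $\mathrm{KL}(\nu\|\bar\pi)$ by (10). Relative entropy is jointly lower semicontinuous under weak convergence, so the lower limit of the second term is at least the same value. The left side therefore tends to zero. ∎

**Leapfrog flows.** Fix a schedule on $[0,T]$, and take $\epsilon=T/n$ and $\alpha_i=\exp(-\int_{(i-1)\epsilon}^{i\epsilon}\gamma)$. The tempered leapfrog maps have the same Jacobian as the exact flow. As $n\to\infty$, they are uniformly Lipschitz and converge pointwise to it, by the standard convergence theorem for consistent one-step methods. They therefore converge in every $L^p(q_0)$. Our total variation and KL conclusions used only Wasserstein convergence and equality of Jacobians, so they carry over. The converse statements used only constancy of the Jacobian.

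## Appendix E. Genericity and example proofs

*Proof of Proposition 3.1.* Choose a ball outside which $|\nabla U|\ge1$. Add a small linear function, multiplied by a fixed cutoff equal to one on a neighbourhood of the ball. By Sard's theorem, almost every such choice makes all critical points nondegenerate.

Sufficiently small further perturbations preserve the number and type of these points. Near each minimum, add a cutoff times a small quadratic form to obtain (A2), and then a cutoff times a small cubic form to obtain (A3). Persistence follows from continuity of nondegenerate critical points, simple eigenvalues and their eigenvectors. ∎

*Proof of Proposition 4.1.* For quadratic $U$, every flow is a linear map $A$ with positive determinant, whatever the size of $\gamma$. Lemma A.1 shows that all such maps are admissible. Put

$$
B=\operatorname{diag}(\sigma^{-1},1)\,A\operatorname{diag}(1,\beta),\qquad M=\operatorname{diag}(1+\mu^2,1).
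$$

The gap equals

$$
\tfrac12\big[\operatorname{tr}(BMB^T)-2-\log\det(BMB^T)\big]+\tfrac12\log\det M.
$$

The bracket is nonnegative and vanishes at $B=M^{-1/2}$. This proves the first part.

For small $\varepsilon\ne0$, the perturbed potential is strongly convex, has its minimum at zero, and satisfies (A1)–(A3). All nondegenerate Gaussians have the same rearrangement up to the rescaling (2). By (10), the infimum of the gap is therefore at most

$$
\mathrm{KL}(\mathcal N(0,\sigma^2)\,\|\,\pi)=\varepsilon\,\mathbb EV+\log\mathbb Ee^{-\varepsilon V}=O(\varepsilon^2),
$$

where the expectations are under $\mathcal N(0,\sigma^2)$. ∎

*Proof of Proposition 4.2.* Absorb the labels into the covariates. The potential is strongly convex with bounded Hessian, so (A1) holds. Its minimum depends analytically on the covariates, as do the Hessian $A$ and third derivative $T$ there.

List the eigenvalues of $A$ as $\lambda_1,\dots,\lambda_d$, and set

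$$
\Pi_i=\prod_{m\ne i}(A-\lambda_mI),\qquad D=\prod_{i,l}\|T(\Pi_i\,\cdot,\Pi_i\,\cdot,\Pi_l\,\cdot)\|_F^2.
$$

The expression $D$ is symmetric in the eigenvalues, so it is a polynomial in $(A,T)$ and is analytic in the covariates. The matrix $\Pi_i$ vanishes if $\lambda_i$ is repeated, and is otherwise a nonzero multiple of $e_ie_i^T$. Thus $D\ne0$ implies (A2) and (A3). The zero set of a nonzero analytic function is null, so one example with $D\ne0$ suffices.

For $m\le d$, let $a_m$ be $s_m\ne0$ times the $m$th coordinate vector. Let $a_{d+1}=\varepsilon(1,\dots,1)$, and set the other covariates to zero. At $\varepsilon=0$, the potential is separable and every coordinate of its minimum is nonzero. The third derivative of the logistic loss vanishes only at zero, so $T_{iii}\ne0$. Each $\lambda_m$ is a nonconstant analytic function of $s_m$, so we can choose the eigenvalues distinct.

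For small $\varepsilon$, the off-diagonal entries of $A$ are $w_{d+1}\varepsilon^2/4+O(\varepsilon^3)$, and the mixed entries of $T$ are $O(\varepsilon^3)$. First-order eigenvector perturbation gives, for $i\ne l$,

$$
T[e_i,e_i,e_l]=\frac{w_{d+1}T_{iii}}{4(\lambda_l-\lambda_i)}\,\varepsilon^2+O(\varepsilon^3).
$$

This is nonzero for small $\varepsilon\ne0$, and $T[e_i,e_i,e_i]\ne0$ by continuity. Hence $D\ne0$. ∎
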